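\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\dinp}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\sign}{sign}

\title{\Large\bf A Short Proof of the Memorization Bound\\ for Invariant Convolutional Neural Nets}
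\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dirksen, Finke, and Geuchen recently bounded the size of a convolutional threshold network that interpolates a two-class data set and is invariant under a finite orthogonal group. Their analysis depends on a uniform estimate from the theory of random hyperplane tessellations. We give a short, self-contained proof of their theorem which uses only Chernoff's bound and Gaussian concentration. The main observation is that if $n$ given hyperplanes all separate the center of a set from one of its points, then their offsets lie in a simplex of small volume. The argument also strengthens the theorem: for the same algorithm and the same size bounds, it removes a logarithmic factor from the assumption on the covering of the data.
\end{abstract}

\section{Introduction}

Classical results on \emph{memorization} determine how large a neural network must be to fit $N$ arbitrarily labeled points. An \emph{instance-specific} result fixes the data first and measures the required size by the geometry of the classes. \citet{DFG26} obtained such a result for convolutional networks with a prescribed symmetry, such as invariance under translations of an image. Their algorithm draws a random first layer and builds a second layer greedily. They show that the second layer needs at most one filter for each component of a suitable covering of one class.

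The difficult step is to show that the random layer keeps \emph{all} points of a component close to its center, however many points there are. Since the threshold activation is discontinuous, this is not a Lipschitz estimate. The existing proof takes it from \citet[Lemma~18]{DFG24}, where it is in turn deduced from a tessellation theorem of \citet[Theorem~2.9]{DM21}. It is natural to ask:
\begin{center}
\emph{Can the memorization bound be proved directly from textbook inequalities?}
\end{center}
We show that it can. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A volume computation in place of the tessellation theorem.} Lemma~\ref{lem:upper} proves the required uniform estimate by integrating the random biases over a simplex. It needs no chaining, Gaussian comparison inequality, or order statistics.
\item \textbf{A direct treatment of the group.} We express the second layer through a count of separating hyperplanes, which obeys the triangle inequality. No convolutional versions of the probabilistic lemmas are needed.
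\item \textbf{Larger components.} Theorem~\ref{thm:main} contains the main result of \citet[Theorems~3 and~7]{DFG26}. A center at distance $\Delta$ from the centers of the other class may now have a radius of order $\Delta$, instead of $\Delta/\sqrt{\log(e\lambda/\Delta)}$, where $\lambda$ is the maximal bias.
\end{enumerate}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\B(c,r)$ for the closed Euclidean ball in $\R^d$. The threshold activation $\sigma$ is the indicator function of $(0,\infty)$, and $\sign=2\sigma-1$. The Gaussian width of a finite set $\cT\subset\R^d$ is $w(\cT)=\E\max_{x\in\cT}\inp{g}{x}$, where $g\sim\mathcal N(0,I_d)$, and $w(\emptyset)=0$. Translations and orthogonal maps preserve it. The symbols $\lesssim$, $\gtrsim$ and $\mathcal O$ hide suitable absolute constants.

\subsection{Related work}

\paragraph{Memorization.}
For worst-case bounds with threshold activations, see \citet{Baum88} and \citet{Ver20}. Mutual coverings originate in \citet{DGJS22}. They were applied to fully-connected interpolation by \citet{DFG24}, and combined with the group convolutions of \citet{CW16} by \citet{DFG26}. The algorithm below is from the last of these papers. We also keep the plan of \citet{DFG24,DFG26}: separate the centers, control each component, and count the greedy steps. Viewing a convolution as a fully-connected layer evaluated along an orbit is Lemma~8 of \citet{DFG26}. Our Lemma~\ref{lem:lower} is known up to constants, see \citet{DGJS22} and \citet[Lemma~17]{DFG24}. We include a brief proof, based on the usual device of integrating out the bias.

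\paragraph{Random hyperplane tessellations.}
Uniform estimates for the number of hyperplanes between two points of a general set were developed by \citet{PV14}, \citet{OR15}, \citet{DM21}, and \citet{DMS22}. The established way to handle a point close to a center is to prove two separate facts. Few hyperplanes pass near the center, and few of the linear forms defining them are large on the displacement from the center. The second fact is a uniform bound on the largest coordinates of a Gaussian image of the set. It is proved by Slepian's lemma and order statistics in \citet[Section~3.1]{OR15}, and by chaining in \citet[Theorem~2.5]{DMS22}. This step produces the logarithm in the radius.

The closest precursor of Lemma~\ref{lem:upper} is the argument of \citet[Section~3.1]{OR15}, who also add up the inequalities belonging to the separating hyperplanes. They then estimate the two sides separately, each on its own worst index set. We keep both sides on the same index set, bound the probability that the summed inequality holds, and only then take a union bound over index sets. This last step is the familiar one from the bound $\binom Kn p^n$ for a binomial tail.

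\section{Invariant memorization algorithm}
\label{sec:algorithm}

Fix a finite group $\cG$ of orthogonal transformations of $\R^d$ and put $G=|\cG|$. The guiding example is the group of circular translations of images with $L$ channels and $H\times W$ pixels, for which $d=LHW$ and $G=HW$. The data set $\cX$ is the disjoint union of two finite, nonempty classes $\cX^+,\cX^-\subset\R^d$. Distances are measured between orbits,
\[
\dist(x,y)=\min_{Q\in\cG}\|x-Qy\|_2,
\]
and are extended to finite sets by taking minima.

\begin{definition}[$\cG$-invariant mutual covering; \citealp{DFG26}]
Choose centers $\cC^+\subset\cX^+$ and $\cC^-\subset\cX^-$, and a radius $r_c\ge0$ for each $c\in\cC=\cC^+\cup\cC^-$. For $c\in\cC^\pm$ and $U\in\cG$, let
\[
\cX_{c,U}=\cX^\pm\cap\B(Uc,r_c),
\qquad
\cX_c=\bigcup_{U\in\cG}\cX_{c,U}.
\]
The centers and radii form a \emph{$\cG$-invariant mutual covering} if every sample belongs to some \emph{component} $\cX_c$. We write
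\[
M^\pm=|\cC^\pm|,\qquad
\Delta_c=\dist(c,\cC^\mp)\quad(c\in\cC^\pm).
\]
\end{definition}

The network is built from filters $g_1,\dots,g_K\in\R^d$ and biases $\tau_1,\dots,\tau_K\in\R$. Its first layer is the group convolution $\Phi\colon\R^d\to\{0,1\}^{[K]\times\cG}$ with entries
\[
\Phi(x)_{k,Q}=\sigma(\inp{x}{Qg_k}+\tau_k).
\]
For $z,u\in\R^{[K]\times\cG}$ and $P\in\cG$, set
\[
(S_Pu)_{k,Q}=u_{k,P^\top Q},
\qquad
\dinp{z}{u}=\min_{P\in\cG}\inp{z}{S_Pu}.
\]
A neuron of the second layer has the form
\[
z\mapsto\sigma\bigl(m-\dinp{z}{u}\bigr)=\max_{P\in\cG}\sigma\bigl(\inp{z}{S_P(-u)}+m\bigr).
\]
It is thus a thresholded group convolution with filter $-u$ and bias $m$, followed by global max pooling. Algorithm~\ref{alg:main} restates Algorithm~2 of \citet{DFG26}. For the translation group it is their Algorithm~1.

\begin{algorithm}[t]
\caption{$\cG$-invariant memorization \citep{DFG26}}\label{alg:main}
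\begin{algorithmic}[1]
\Require $\cG$, $\cX^+$, $\cX^-$, $K\in\mathbb N$, $\lambda>0$, $\alpha\in(0,1]$
\State Draw $g_k\sim\mathcal N(0,I_d)$ and $\tau_k\sim\mathrm{Unif}([-\lambda,\lambda])$, $k\in[K]$, independently.
\State $\cA\gets\emptyset$, \ $\cS\gets\cX^+$
\While{$\cS\ne\emptyset$}\Comment{selection}
  \State Pick $x\in\cS$ at random and remove it from $\cS$.
  \State $u_x\gets\mathbf 1-\Phi(x)$, \ $m_x\gets\min_{y\in\cX^-}\dinp{\Phi(y)}{u_x}$
  \State $\cV_x\gets\{x'\in\cX^+:\dinp{\Phi(x')}{u_x}<m_x\}$
  \State If $\cV_x\neq\emptyset$, add $x$ to $\cA$ and remove $\cV_x$ from $\cS$.
\EndWhile
\While{$|\bigcup_{x\in\cA}\cV_x|\ge\alpha|\cX^+|$}\Comment{pruning}
  \State Delete from $\cA$ an $x$ that minimizes $|\cV_x\setminus\bigcup_{x'\in\cA\setminus\{x\}}\cV_{x'}|$.
\EndWhile
\State Put the last deleted element back into $\cA$.
\State \Return $F(z)=\sign\bigl(\sum_{x\in\cA}\sigma(m_x-\dinp{\Phi(z)}{u_x})\bigr)$
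\end{algorithmic}
\end{algorithm}

\begin{theorem}[size of the invariant net]\label{thm:main}
There are absolute constants $\kappa,C>0$ with the following property. Let $\cX\subset\B(0,R)$ have a $\cG$-invariant mutual covering with $\dist(\cC^+,\cC^-)\ge\delta>0$ and
\begin{equation}\label{eq:radii}
r_c\le\kappa\Delta_c\qquad\text{for all }c\in\cC.
\end{equation}
Let $\eta\in(0,1)$, $\lambda\ge10R$, and
\begin{equation}\label{eq:K}
K\ge C\Bigl(\frac\lambda\delta\log\frac{2M^+M^-G}{\eta}+\lambda\omega\Bigr),
\qquad\text{where}\quad
\omega=\max_{c\in\cC,\,U\in\cG}\frac{w^2(\cX_{c,U})}{\Delta_c^3}.
\end{equation}
With probability at least $1-\eta$, the output $F$ of Algorithm~\ref{alg:main} has these properties:
\begin{enumerate}
\item[(i)] it has $K$ filters in the first layer and at most $M^+$ in the second;
\item[(ii)] $F=-1$ on $\cX^-$, and $F=+1$ on at least $\alpha|\cX^+|$ points of $\cX^+$;
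\item[(iii)] $F(Qz)=F(z)$ for all $z\in\R^d$ and $Q\in\cG$;
\item[(iv)] it has $\mathcal O(dK+M^+GK)$ parameters.
\end{enumerate}
\end{theorem}

The proof gives $\kappa=1/1088$ and $C=64/\kappa^2$, which we have not optimized.

Theorem~7 of \citet{DFG26} is the same statement with $\lambda\gtrsim R$ and with \eqref{eq:radii} replaced by
\begin{equation}\label{eq:old}
r_c\lesssim\frac{\Delta_c}{\sqrt{\log(e\lambda/\Delta_c)}}.
\end{equation}
Since $\Delta_c\le2R\le\lambda$, the denominator is at least one, so Theorem~\ref{thm:main} implies their result. Taking the translation group gives their Theorem~3, with $\mathcal O((L+M^+)HWK)$ parameters.

The weaker assumption can make a large difference. Take the trivial group, a unit vector $v$, and
\[
\cX^+=\{v,\ v+\kappa\delta e_1,\ \dots,\ v+\kappa\delta e_d\},\qquad\cX^-=\{v+\delta e_1\}.
\]
Then \eqref{eq:radii} allows $M^+=1$. For small $\delta$, condition \eqref{eq:old} forces all radii below $\kappa\delta$, and hence $M^+=d+1$.

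\section{Proof of the main result}
\label{sec:proof}

We first rewrite the second layer in terms of hyperplane counts. Lemmas~\ref{lem:lower} and~\ref{lem:upper} bound these counts from below and above and do not involve the group. Lemma~\ref{lem:activation} deduces that each selected neuron is active on an entire component, from which the theorem follows.

We use two standard inequalities. Chernoff's bound \citep[Theorem~4.5]{MU05} states that a binomial variable $Z$ with mean $\mu$ satisfies
\begin{equation}\label{eq:chernoff}
\Pr(Z\le\mu/2)\le e^{-\mu/8}.
\end{equation}
Gaussian concentration \citep[Theorem~5.5]{BLM13} states that, for $g\sim\mathcal N(0,I_d)$ and any $\ell$-Lipschitz $f\colon\R^d\to\R$,
\begin{equation}\label{eq:gauss}
\E e^{f(g)}\le e^{\E f(g)+\ell^2/2}.
\end{equation}

Let $\psi_k(x)=\sigma(\inp{g_k}{x}+\tau_k)$ and define
\[
N(x,y)=\bigl|\{k\in[K]:\psi_k(x)=0,\ \psi_k(y)=1\}\bigr|.
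\]
An index counted by $N(x,z)$ is counted by $N(x,y)$ if $\psi_k(y)=1$, and by $N(y,z)$ otherwise. Hence
\begin{equation}\label{eq:triangle}
N(x,z)\le N(x,y)+N(y,z).
\end{equation}
With $u_x=\mathbf 1-\Phi(x)$, the $(k,Q)$-entries of $S_Pu_x$ and $\Phi(y)$ are $1-\psi_k(Q^\top Px)$ and $\psi_k(Q^\top y)$. Summing their products and renaming $Q^\top$ as $Q$ gives
\begin{equation}\label{eq:D}
D(x,y)\coloneqq\dinp{\Phi(y)}{u_x}=\min_{P\in\cG}\sum_{Q\in\cG}N(QPx,Qy).
\end{equation}
In particular, \emph{$D(x,y)$ depends only on the orbits of $x$ and $y$}. Indeed, replacing $x$ by $Ux$ amounts to the reindexing $P\mapsto PU$, and replacing $y$ by $Uy$ to $(P,Q)\mapsto(U^\top P,QU)$.

\begin{lemma}[lower bound]\label{lem:lower}
Let $a,b\in\B(0,R)$ and $\lambda\ge10R$, and put $t=K\|a-b\|_2/(64\lambda)$. Then $N(a,b)>4t$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
Put $A=\inp{g_1}{a}$ and $B=\inp{g_1}{b}$. The count $N(a,b)$ is binomial with $K$ trials and success probability $p=\Pr(A\le-\tau_1<B)$. Given $g_1$, this event has probability $(B-A)_+/(2\lambda)$ whenever $|A|+|B|\le\lambda$. Therefore
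\[
2\lambda p\ \ge\ \E\Bigl[(B-A)_+\Bigl(1-\frac{|A|+|B|}{\lambda}\Bigr)\Bigr]
\ \ge\ \|a-b\|_2\Bigl(\frac1{\sqrt{2\pi}}-\frac{\sqrt2R}{\lambda}\Bigr)
\ \ge\ \frac{\|a-b\|_2}{4}.
\]
The second step is the Cauchy--Schwarz inequality, with $\E(B-A)_+^2=\|a-b\|_2^2/2$ and $\E(|A|+|B|)^2\le4R^2$. Thus $Kp\ge8t$, and \eqref{eq:chernoff} applies.
\end{proof}

The next lemma takes the place of the tessellation theorem.

\begin{lemma}[uniform upper bound]\label{lem:upper}
Let $s>0$, let $\cT\subset\B(c,s)$ be finite, and let
\[
t\ge\max\bigl\{17Ks/\lambda,\ w^2(\cT)/s^2\bigr\}.
\]
With probability at least $1-2e^{-t}$, we have $N(c,x)<t$ and $N(x,c)<t$ for all $x\in\cT$.
\end{lemma}

\begin{proof}
Let $n=\lceil t\rceil$. We may assume that $\cT\ne\emptyset$ and $n\le K$. Negating all $(g_k,\tau_k)$ preserves their law and almost surely exchanges $N(c,x)$ and $N(x,c)$. So it suffices to show that $\Pr(\max_{x\in\cT}N(c,x)\ge n)\le e^{-n}$.

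Let $E$ be the event that, for some $x\in\cT$, all of the indices $1,\dots,n$ are counted by $N(c,x)$. Put
\[
\xi_k=-\inp{g_k}{c}-\tau_k,
\qquad
h=\max_{x\in\cT}\inp{g_1+\dots+g_n}{x-c}.
\]
On $E$, some $x\in\cT$ satisfies $0\le\xi_k<\inp{g_k}{x-c}$ for all $k\le n$. Adding these inequalities shows that $\xi=(\xi_1,\dots,\xi_n)$ lies in the simplex
\[
\{v\in[0,\infty)^n:v_1+\dots+v_n\le h\},
\]
whose volume is $h_+^n/n!\le s^ne^{h/s}$. Given $g_1,\dots,g_n$, this simplex is fixed and $\xi$ is uniform on a cube of side $2\lambda$. Consequently,
\[
\Pr(E)\le\Bigl(\frac{s}{2\lambda}\Bigr)^n\,\E e^{h/s}.
\]
Since $g_1+\dots+g_n$ has the law of $\sqrt n\,g$, the variable $h/s$ has the law of
\[
f(g)=\frac{\sqrt n}{s}\max_{x\in\cT}\inp{g}{x-c}.
\]
The function $f$ is $\sqrt n$-Lipschitz and $\E f(g)=\sqrt n\,w(\cT)/s\le n$, so $\E e^{h/s}\le e^{3n/2}$ by \eqref{eq:gauss}. The same estimate holds for each of the $\binom Kn\le(eK/n)^n$ sets of $n$ indices. Using $n\ge17Ks/\lambda$ and $e^{7/2}<34$, we conclude that
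\[
\Pr\Bigl(\max_{x\in\cT}N(c,x)\ge n\Bigr)\le\Bigl(\frac{e^{5/2}Ks}{2\lambda n}\Bigr)^n\le e^{-n}.\qedhere
\]
\end{proof}

We now apply the two lemmas along the orbits of the centers.

\begin{lemma}[activation regions]\label{lem:activation}
In the setting of Theorem~\ref{thm:main}, the following holds with probability at least $1-\eta$:
\[
D(x,x')<D(x,y)\qquad\text{for all }c\in\cC^+,\ x,x'\in\cX_c,\ y\in\cX^-.
\]
\end{lemma}

\begin{proof}
Take $\kappa=1/(17\cdot64)$ and $C=64/\kappa^2$. For $c\in\cC$ and $U\in\cG$, put
\[
t_c=\frac{K\Delta_c}{64\lambda},
\qquad
\cT_{c,U}=U^\top\cX_{c,U}\subset\B(c,\kappa\Delta_c),
\qquad
\cT_c=\bigcup_{U\in\cG}\cT_{c,U}.
\]
Consider the event that, for all $P,Q\in\cG$,
\begin{align}
N(Pc,Qc')&>3t_c+t_{c'} &&(c\in\cC^+,\ c'\in\cC^-),\label{eq:far}\\
\max\{N(Qc,Qx),N(Qx,Qc)\}&<t_c &&(c\in\cC,\ x\in\cT_c).\label{eq:near}
\end{align}
For \eqref{eq:far}, apply Lemma~\ref{lem:lower} to each pair $Pc,Qc'$, whose distance is at least $\max\{\Delta_c,\Delta_{c'}\}$. For \eqref{eq:near}, apply Lemma~\ref{lem:upper} to each set $Q\cT_{c,U}$, with center $Qc$, $s=\kappa\Delta_c$ and $t=t_c$. This is allowed because $17Ks/\lambda=t_c$ and, by \eqref{eq:K},
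\[
w^2(Q\cT_{c,U})/s^2\le\omega\Delta_c/\kappa^2\le t_c.
\]
In every application $t\ge K\delta/(64\lambda)$. By \eqref{eq:K}, the event therefore fails with probability at most
\[
(M^+M^-+2M^++2M^-)\,G^2e^{-K\delta/(64\lambda)}
\le5M^+M^-G^2\Bigl(\frac{\eta}{2M^+M^-G}\Bigr)^3\le\eta.
\]

Assume that the event holds. Let $c\in\cC^+$, $x,x'\in\cX_c$, and $y\in\cX_{c'}$ with $c'\in\cC^-$. As $D$ depends only on orbits, we may replace these points so that $x,x'\in\cT_c$ and $y\in\cT_{c'}$. For all $P,Q\in\cG$, the triangle inequality \eqref{eq:triangle} gives
\begin{align*}
N(Qx,Qx')&\le N(Qx,Qc)+N(Qc,Qx')<2t_c,\\
N(Px,Qy)&\ge N(Pc,Qc')-N(Pc,Px)-N(Qy,Qc')>2t_c.
\end{align*}
By \eqref{eq:D}, it follows that $D(x,x')<2Gt_c<D(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:activation}. Since $m_x=\min_{y\in\cX^-}D(x,y)$, it says that $\cV_x$ contains every component that contains $x$.

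\medskip\noindent\textbf{Number of filters.}
Each selected $x$ lies in $\cV_x$. It is therefore added to $\cA$, and all components containing it are removed from $\cS$. So no two selected points share a component, and selection ends with $|\cA|\le M^+$. Pruning does not enlarge $\cA$.

\medskip\noindent\textbf{Interpolation.}
When selection ends, the sets $\cV_x$, $x\in\cA$, cover $\cX^+$. The condition of the pruning loop thus holds initially, and it fails for $\cA=\emptyset$. Hence the loop stops after at least one deletion, and undoing the last one restores $|\bigcup_{x\in\cA}\cV_x|\ge\alpha|\cX^+|$. On this union some neuron is active, so $F=+1$. On $\cX^-$ no neuron is active, by the choice of $m_x$, so $F=-1$.

\medskip\noindent\textbf{Invariance.}
The value $F(z)$ is determined by the numbers $D(x,z)$, $x\in\cA$, and hence by the orbit of $z$.

\medskip\noindent\textbf{Number of parameters.}
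The three layers have $(d+1)K$, $(KG+1)|\cA|$ and $|\cA|$ parameters. The sum is $\mathcal O(dK+M^+GK)$.
\end{proof}

\section{Conclusion}

We have derived the memorization theorem of \citet{DFG26}, for every finite orthogonal group, from two estimates on hyperplane counts and the triangle inequality. The only estimate that must hold uniformly over a component comes down to the volume of a simplex. Integrating over $n$ biases yields a factor $(s/2\lambda)^n$, which pays for the choice of $n$ hyperplanes out of $K$ as soon as $n\gtrsim Ks/\lambda$. This cancellation both shortens the proof and removes the logarithm from the covering radii.

\end{document}
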